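# Diversity Maximization with Weighted Pairs of Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered diversity maximization, one picks $p$ representatives from each of $k$ clusters of a metric space, subject to a matroid constraint in each cluster, so that their total pairwise distance is large. This objective treats all pairs of clusters alike. We ask what can be achieved when the average distance between the representatives of clusters $i$ and $j$ has an arbitrary weight $A_{ij}$, which may be negative.

We answer this question for every fixed nonzero symmetric matrix $A$. If the weighted objective is nonnegative on all metrics, a small linear program defines a number $\rho(A)\in[0,\frac12]$. We give a polynomial-time $(\rho(A)-\epsilon)$-approximation for maximizing the objective and, when $\rho(A)>0$, a $(1/\rho(A)+\epsilon)$-approximation for minimizing it. Both ratios are optimal for general metrics, assuming that Densest Subgraph with perfect completeness has no constant-factor approximation. If the objective can take both signs, then under the same assumption even the sign of the optimum is hard to determine.

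For nonnegative weights, $\rho(A)$ is the value of a concurrent flow problem whose solutions generalize Latin squares. For inter-cluster diversity minus $\lambda$ times intra-cluster diversity, with $k\ge3$ and $0\le\lambda\le\frac12$, it equals $(1-2\lambda)/(2-\lambda)$.

## 1. INTRODUCTION

An aggregator website shows a few representatives from each of several clusters of documents. Abbassi, Mirrokni and Thakur [1] formalized the choice of representatives as maximizing the sum of their pairwise distances under matroid constraints, and gave a local search $\frac12$-approximation. Two features of their paper suggest looking beyond this sum.

- Their analysis uses a Latin square to send every pair of optimal documents through a third document, spreading the load evenly. This depends on all pairs having the same weight. On a real page, adjacent clusters or prominent clusters may matter more than others.
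- Their user study indicates that equal weights are not what readers want. On average, 65% of respondents preferred more diversity across clusters, but 72% preferred *less* diversity inside a cluster. This calls for a negative weight on intra-cluster distances.

We therefore let a symmetric $k\times k$ matrix $A$, called the *pattern*, specify the objective

$$F_A(R_1,\dots,R_k)=\sum_{i,j}A_{ij}\,\ell(R_i,R_j),$$

where $\ell(R_i,R_j)$ is the average distance between the representatives of clusters $i$ and $j$. The all-ones pattern gives the objective of [1], divided by $p^2$. Our question is: *what replaces the Latin square, and what replaces the ratio $\frac12$, for a general pattern?*

### 1.1 Our Contributions

All our lower bounds concern general metrics and are conditional on Hypothesis 4.1, a standard assumption on Densest Subgraph.

**The optimal ratio for every fixed pattern.** Call a pattern *admissible* if its objective is never negative. Call two symmetric $k\times k$ matrices $g$ and $s$ *compatible* if every triangle inequality holds no matter which of the two matrices supplies each of its three entries. For an admissible pattern, let

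$$\rho(A)=\min\ \frac{\sum_{i,j}A_{ij}g_{ij}}{\sum_{i,j}A_{ij}s_{ij}}\quad\text{over compatible } g,s \text{ with positive denominator.}$$

For every fixed admissible $A$, we show that the approximation threshold is $\rho(A)$ for maximization and $1/\rho(A)$ for minimization (Theorems 3.1 and 4.2). When $\rho(A)=0$, neither problem has a constant-factor approximation. If neither $A$ nor $-A$ is admissible, it is hard to decide the sign of the optimum. These cases cover all patterns.

A primal solution $(g,s)$ of the linear program yields the hard instances, in which distances $s$ are hidden among distances $g$. A dual solution yields the algorithm. The main step is to show that each of the mixed triangle inequalities can be simulated by an actual triangle, after guessing one document per cluster.

**Nonnegative patterns.** For nonnegative $A$, the maximization algorithm needs no guessing and is polynomial even when $k$ is part of the input. Its ratio is $\rho(A)$ if the diagonal is zero and $(1-2/p)\rho(A)$ otherwise. Here $1/\rho(A)$ is the least congestion with which the weights can be routed along walks of at least two edges, and a Latin square is one such routing. The threshold lies in $[\frac13,\frac12]$, and we characterize both extremes (Theorem 5.1). Swap local search does not always reach it: we give a pattern on three clusters with threshold $5/11$ and a local optimum of ratio $3/7$.

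**The objective suggested by the user study.** For inter-cluster diversity minus $\lambda$ times intra-cluster diversity, with $0\le\lambda\le\frac12$, the threshold is $\frac{1-2\lambda}{2-\lambda}$ for $k\ge3$ and $\frac{1-2\lambda}{3-2\lambda}$ for $k=2$. For $k\ge3$, a simple local search on a modified objective comes within a factor $1-\epsilon$ of it, in time polynomial also in $k$ (Theorem 6.1).

**Organization.** Section 2 defines the problem and the linear program. Section 3 gives the algorithm and Section 4 the matching lower bounds. Sections 5 and 6 evaluate $\rho(A)$ for the two families above.

### 1.2 More Related Work

**Dispersion.** With equal weights, the ratio $\frac12$ is known for a cardinality constraint [9] and for matroid constraints [1, 4]. It is optimal under assumptions like ours, by reductions that use distances 1 and 2 [2, 4]. Our reduction generalizes those. There is a quasi-polynomial approximation scheme for the cardinality case [2], and a polynomial one for distances of negative type, such as the Jaccard distance, under matroid constraints [5]. For minimization, a 2-approximation is known for a single cluster with a cardinality constraint [10].

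**Unequal weights.** Zhang and Gionis [18] maximize intra-cluster diversity alone, requiring different clusters to choose disjoint sets. In metric maximum quadratic assignment [12], the weights are arbitrary and nonnegative, and the points are assigned bijectively. Our minimization problem with $p=1$ and nonnegative weights is a form of metric labeling [7]. We know of no earlier work that determines the ratio as a function of the pattern.

**Techniques.** Bounding the optimum by a linear function at the current point is the idea behind smoothness [15] and upper-linearizability [14]. Lemma 3.3 is a version of the "ellipsoid against hope" method [13], in the spirit of its use for expected variational inequalities [17]. Lemma 3.4 is a deterministic form of swap rounding [6]. What is new here is the linear program for $\rho(A)$, the simulation of its constraints (Lemma 3.2), and the resulting classification.

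## 2. PRELIMINARIES

### 2.1 Weighted Diversity Problems

**Instances and Solutions.** An instance consists of a set $D$ of $n$ documents, a rational metric $\ell$ on $D$, possibly overlapping clusters $C_1,\dots,C_k\subseteq D$, a matroid $\mathcal M$ on $D$ given by an independence oracle, and an integer $p$. A *solution* is a tuple $R=(R_1,\dots,R_k)$ of independent sets $R_i\subseteq C_i$ of size $p$. We assume that one exists. Equivalently, $R_i$ is a base of the matroid $\mathcal M_i$ obtained by restricting $\mathcal M$ to $C_i$ and truncating to rank $p$. A document chosen by two clusters counts in both.

**Fractional Solutions.** For probability distributions $\mu,\nu$ on $D$, let $\ell(\mu,\nu)=\sum_{u,v}\mu_u\nu_v\ell(u,v)$. We identify a set with the uniform distribution on it, and a document with its point mass. The triangle inequality holds for distributions, although $\ell(\mu,\mu)$ may be positive. Let $P_i$ be the convex hull of the uniform distributions on the bases of $\mathcal M_i$, and let $P=P_1\times\dots\times P_k$.

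**Objective.** A *pattern* is a nonzero symmetric rational $k\times k$ matrix. For $x\in P$, we set $F_A(x)=\sum_{i,j}A_{ij}\ell(x_i,x_j)$. We write $\langle A,g\rangle=\sum_{i,j}A_{ij}g_{ij}$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### 2.2 Profiles and the Threshold

**Profiles.** A *profile* is a symmetric $k\times k$ matrix $g$ with $g_{ij}\le g_{im}+g_{mj}$ for all $i,j,m$, not necessarily distinct. These inequalities imply $0\le g_{ii}\le2g_{ij}$. For $x\in P$, the matrix $(\ell(x_i,x_j))$ is a profile. Conversely, the construction in Section 4 realizes every profile to arbitrary accuracy.

A pattern $A$ is *admissible* if $\langle A,g\rangle\ge0$ for every profile $g$. Every nonnegative pattern is admissible.

**Compatible Pairs.** Symmetric matrices $g$ and $s$ are *compatible* if

$$\alpha_{ij}\le\beta_{im}+\gamma_{mj}\qquad\text{for all } i,j,m \text{ and all }\alpha,\beta,\gamma\in\{g,s\}.\tag{1}$$

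The relation is symmetric, and compatible matrices are profiles. Any two symmetric matrices with entries in $[1,2]$ are compatible.

**The Threshold.** For admissible $A$, define

$$\rho(A)=\min\{\langle A,g\rangle:\ g,s\text{ compatible},\ \langle A,s\rangle=1\}.$$

This is a linear program with $O(k^2)$ variables and $O(k^3)$ constraints. To see that it is feasible, let $a$ be the sum of the positive entries of $A$, and let $-b$ be the sum of the negative entries. Take $(g_{ij},s_{ij})=(1,2)$ where $A_{ij}>0$, and $(2,1)$ elsewhere. Then $\langle A,g\rangle=a-2b\ge0$ and $\langle A,s\rangle=2a-b>0$. This also shows that $0\le\rho(A)\le\frac12$. By homogeneity and symmetry, every compatible pair satisfies

$$\langle A,g\rangle\ge\rho(A)\langle A,s\rangle\qquad\text{and}\qquad\langle A,s\rangle\ge\rho(A)\langle A,g\rangle.\tag{2}$$

For a profile $g$, put $g^*_{ij}=\min_m(g_{im}+g_{mj})$. Then $g\le g^*$ entrywise, so $g$ and $g^*$ are compatible. Moreover, every $s$ compatible with $g$ satisfies $s\le g^*$. Hence, for nonnegative $A$,

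$$\rho(A)=\min\{\langle A,g\rangle/\langle A,g^*\rangle:\ g\text{ a profile},\ \langle A,g^*\rangle>0\}.\tag{3}$$

## 3. DIVERSITY MAXIMIZATION FOR ARBITRARY PATTERNS

Call a pair $(B,B')$ of symmetric rational matrices *valid* if $\langle B,g\rangle\ge\langle B',s\rangle$ for all compatible $g,s$. By (2), with $\rho=\rho(A)$, the pairs $(A,\rho A)$ and $(-\rho A,-A)$ are valid. We use the first for maximization and the second for minimization.

From a valid pair we will derive two $k\times k$ matrices $M$ and $N$, not necessarily symmetric. For $x\in P$ and documents $z=(z_1,\dots,z_k)$, they define a linear function of $y\in P$:

$$L_{x,z}(y)=\sum_{i,j}M_{ij}\,\ell(y_i,x_j)+\sum_{i,j}N_{ij}\,\ell(y_i,z_j).$$

The algorithm uses this function, in place of the gradient of the objective, to cut the polytope $P$.

**Cutting-plane algorithm for weighted diversity**

```
Input: An instance, a valid pair (B, B'), and an accuracy η > 0.
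Output: A solution R.
Goal: Make F_B(R) nearly as large as the maximum of F_B'.
Initialize: Compute M and N (Lemma 3.2).
For each z in C_1 × ... × C_k (one z suffices if N = 0) do
    Run the ellipsoid method on P, keeping at each center x in P
        the half-space L_{x,z}(y) ≥ L_{x,z}(x) (Lemma 3.3).
    Round each such center to a solution (Lemma 3.4).
Return the rounded solution with the largest value of F_B.
```

**Approximation Factor.** Below, MAX and MIN are the largest and smallest values of $F_A$ over solutions.

**THEOREM 3.1.** *Let $A$ be admissible and $\rho=\rho(A)$. The following can be computed deterministically in time $n^k$ times a polynomial in the input size.*

*(a) A solution with $F_A(R)\ge\kappa\rho\cdot\mathrm{MAX}$, where $\kappa=1$ if $A$ has no positive diagonal entry and $\kappa=(1-2/p)^+$ otherwise. If $A$ is nonnegative, the factor $n^k$ is not needed.*

*(b) If $\rho>0$, a solution with $F_A(R)\le\frac1\rho\big(1+\frac4{\rho p}\big)\mathrm{MIN}$.*

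*Consequently, for fixed $A$ and $\epsilon>0$, there is a polynomial-time $(\rho-\epsilon)$-approximation for maximization and, if $\rho>0$, a polynomial-time $(1/\rho+\epsilon)$-approximation for minimization.*

The proof uses three lemmas. The first takes the place of the Latin square.

**LEMMA 3.2.** *Given a valid pair $(B,B')$, one can compute $M$ and $N$ in polynomial time with the following property. For every $o\in P$ there is $z\in C_1\times\dots\times C_k$ such that*

$$F_B(x)-F_{B'}(o)\ \ge\ L_{x,z}(x)-L_{x,z}(o)\qquad\text{for all }x\in P.\tag{4}$$

*If $A$ is nonnegative and $(B,B')=(A,\rho(A)A)$, one can take $N=0$.*

PROOF. For each inequality $\tau$ in (1), let $T_\tau(g,s)$ be its right side minus its left side. By Farkas' lemma, there are multipliers $y_\tau\ge0$ such that

$$\langle B,g\rangle-\langle B',s\rangle=\sum_\tau y_\tau T_\tau(g,s)\tag{5}$$

for *all* symmetric matrices $g$ and $s$. They can be found by linear programming.

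Now take any $x,o\in P$ and any $z$, and set

$$g_{ij}=\ell(x_i,x_j),\quad s_{ij}=\ell(o_i,o_j),\quad c_{ij}=\ell(o_i,x_j),\quad e_{ij}=\ell(x_i,z_j).$$

These $g$ and $s$ need not be compatible. However, each inequality of (1) has a true counterpart, given by a triangle of distributions. Write $\Delta_{ij}=g_{ij}-c_{ij}$ and $\Gamma_{ij}=e_{ij}-s_{ij}$.

| | Inequality $\tau$ | Triangle | True inequality | Hence $T_\tau\ge$ |
|---|---|---|---|---|
| 1 | $g_{ij}\le g_{im}+g_{mj}$ | $x_i,x_m,x_j$ | the same | $0$ |
| 2 | $s_{ij}\le s_{im}+s_{mj}$ | $o_i,o_m,o_j$ | the same | $0$ |
| 3 | $s_{ij}\le g_{im}+g_{mj}$ | $o_i,x_m,o_j$ | $s_{ij}\le c_{im}+c_{jm}$ | $\Delta_{im}+\Delta_{jm}$ |
| 4 | $g_{ij}\le s_{im}+g_{mj}$ | $o_i,o_m,x_j$ | $c_{ij}\le s_{im}+c_{mj}$ | $\Delta_{mj}-\Delta_{ij}$ |
| 5 | $g_{ij}\le s_{im}+s_{mj}$ | $x_i,z_m,x_j$ | $g_{ij}\le e_{im}+e_{jm}$ | $-\Gamma_{im}-\Gamma_{jm}$ |
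| 6 | $s_{ij}\le g_{im}+s_{mj}$ | $x_i,x_m,z_j$ | $e_{ij}\le g_{im}+e_{mj}$ | $\Gamma_{ij}-\Gamma_{mj}$ |

The other two forms of (1) are rows 4 and 6 with $i$ and $j$ exchanged. Substitute the last column into (5), and let $M_{ij}$ and $N_{ij}$ be the total coefficients of $\Delta_{ij}$ and $\Gamma_{ij}$. They depend only on the multipliers. We obtain

$$F_B(x)-F_{B'}(o)\ \ge\ \sum_{i,j}M_{ij}\Delta_{ij}+\sum_{i,j}N_{ij}\Gamma_{ij}\ =\ L_{x,z}(x)-L_{x,z}(o)+E(z),$$

where

$$E(z)=\sum_{i,j}N_{ij}\big(\ell(o_i,z_j)-\ell(o_i,o_j)\big).$$

The term $E(z)$ does not depend on $x$, and it has mean zero when each $z_j$ is drawn from $o_j$. So some $z\in C_1\times\dots\times C_k$ has $E(z)\ge0$, which proves (4).

Finally, let $A$ be nonnegative. If $g$ and $s$ satisfy only the inequalities of rows 1 and 3, then $g$ is a profile and $s\le g^*$. Therefore $\langle A,g\rangle\ge\rho(A)\langle A,g^*\rangle\ge\rho(A)\langle A,s\rangle$. Farkas' lemma then gives multipliers supported on those two rows, and so $N=0$. □

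The second lemma finds a point at which the right side of (4) is almost nonnegative, without knowing $o$. It is a standard use of the ellipsoid method and is proved in Appendix A.

**LEMMA 3.3.** *Given $M$, $N$, $z$ and $\eta>0$, one can compute, in time polynomial in the input size and $\log(1/\eta)$, a list $X\subseteq P$ such that for every $o\in P$ some $x\in X$ satisfies $L_{x,z}(o)-L_{x,z}(x)\le\eta$.*

The third lemma rounds a fractional solution. Only positive diagonal weights cause a loss.

**LEMMA 3.4.** *Given a symmetric rational matrix $B$ and $x\in P$, one can find in polynomial time a solution $R$ with*

$$F_B(R)\ge F_B(x)-\frac2p\sum_iB_{ii}^+\,\ell(x_i,x_i).$$

PROOF. Fix the numbers $r_{iu}=\ell(u,x_i)$, and for $y\in P$ define

$$H(y)=F_B(y)-2\sum_iB_{ii}^+\sum_u y_{iu}\Big(\frac1p-y_{iu}\Big)r_{iu}.$$

On solutions every $y_{iu}$ is $0$ or $1/p$, so $H=F_B$ there. Since $\sum_ux_{iu}r_{iu}=\ell(x_i,x_i)$, the value $H(x)$ is at least the bound in the lemma. It thus suffices to move from $x$ to a solution without decreasing $H$.

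If we add $t$ to $y_{iu}$ and subtract $t$ from $y_{iv}$, where $u\ne v$, then $H$ is quadratic in $t$ with leading coefficient

$$-2B_{ii}\,\ell(u,v)+2B_{ii}^+(r_{iu}+r_{iv}).$$

This is nonnegative because $\ell(u,v)\le r_{iu}+r_{iv}$. So $H$ is convex along every such line.

Write each $x_i$ as a convex combination of polynomially many bases of $\mathcal M_i$ [8, 16]. Let $I\ne J$ be two bases in one combination. By symmetric base exchange [16], there are $u\in I\setminus J$ and $v\in J\setminus I$ such that $I-u+v$ and $J-v+u$ are both bases. Replacing $I$ by the former, or $J$ by the latter, moves the current point in opposite directions along one of the lines above. By convexity, one of the two moves does not decrease $H$, and we make it. After at most $p$ moves the two bases coincide and can be merged. We repeat until one base remains in each cluster. □

PROOF OF THEOREM 3.1. Let $O$ be a solution maximizing $F_{B'}$, and take the tuple $z$ that Lemma 3.2 provides for $o=O$. The algorithm tries this $z$, unless $N=0$, in which case $z$ is irrelevant. By (4) and Lemma 3.3, it rounds a point $x$ with

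$$F_B(x)\ge F_{B'}(O)-\eta.$$

Let $g$ be the profile of $x$.

(a) Take $(B,B')=(A,\rho A)$, so that $F_A(x)\ge\rho\cdot\mathrm{MAX}-\eta$. Setting some diagonal entries of a profile to zero leaves a profile. Do this for the indices with $A_{ii}>0$. Admissibility then gives $\sum_iA_{ii}^+g_{ii}\le\langle A,g\rangle$. By Lemma 3.4 and the nonnegativity of $F_A$,

$$F_A(R)\ge\kappa F_A(x)\ge\kappa(\rho\cdot\mathrm{MAX}-\eta).$$

(b) Take $(B,B')=(-\rho A,-A)$, so that $F_A(x)\le(\mathrm{MIN}+\eta)/\rho$. Let $s$ be obtained from $g$ by halving $g_{ii}$ whenever $A_{ii}<0$. Then $g$ and $s$ are compatible. Indeed, the left side of (1) is at most $g_{ij}$, and the right side is at least $g_{ij}$ in each of three cases:

- if $m\notin\{i,j\}$, it equals $g_{im}+g_{mj}$;
- if $m\in\{i,j\}$ and $i\ne j$, one of its terms is $g_{ij}$;
- if $i=j=m$, both of its terms are at least $g_{ii}/2$.

By (2),

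$$\tfrac12\sum_iA_{ii}^-g_{ii}=\langle A,s\rangle-\langle A,g\rangle\le\langle A,g\rangle/\rho.$$

Lemma 3.4 now gives

$$F_A(R)\le\Big(1+\frac4{\rho p}\Big)F_A(x)\le\frac1\rho\Big(1+\frac4{\rho p}\Big)(\mathrm{MIN}+\eta).$$

It remains to remove $\eta$. In both parts, $F_A(R)$ and the claimed bound are rationals with a common denominator of polynomial bit length, which can be computed in advance from $A$, $\ell$, $p$ and $\rho$. Choose $\eta$ so that the error term is less than the reciprocal of this denominator. Then the bounds hold exactly, and $\log(1/\eta)$ is polynomial.

For the last statement, use (a) and (b) when $p$ exceeds a suitable constant depending on $A$ and $\epsilon$. Otherwise, enumerate the at most $n^{kp}$ solutions. □

**Running time of the algorithm.** Each tuple $z$ takes polynomial time. There are at most $n^k$ tuples, and only one is needed when $N=0$. For minimization, the factor $n^k$ cannot be dropped unless P = NP. With $p=1$ and nonnegative $A$, part (b) gives a constant factor, since $\rho\ge\frac13$ by Theorem 5.1. But this case is metric labeling with lists of allowed labels, which is NP-hard to approximate within any constant [7].

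## 4. MATCHING LOWER BOUNDS

We use the following assumption.

**HYPOTHESIS 4.1.** *For every constant $\delta>0$, no polynomial-time algorithm, given a graph and an integer $p$, distinguishes graphs with a clique on $p$ vertices from graphs in which every $p$ vertices span at most $\delta\binom p2$ edges.*

It follows from the planted clique hypothesis [3]. By [11, Theorem 1], it also follows from the assumption that for every $\gamma>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\nu^{1-\gamma}})$.

**THEOREM 4.2.** *Assume Hypothesis 4.1 and fix a pattern $A$. The following hold even for disjoint clusters and the constraint $|R_i|=p$ alone.*

*(a) If $A$ is admissible, maximizing $F_A$ has no polynomial-time $\alpha$-approximation for any constant $\alpha>\rho(A)$.*

*(b) If $A$ is admissible, minimizing $F_A$ has no polynomial-time $\alpha$-approximation for any constant $\alpha\ge1$ with $\alpha\rho(A)<1$.*

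*(c) If neither $A$ nor $-A$ is admissible, no polynomial-time algorithm distinguishes $\mathrm{MAX}>0$ from $\mathrm{MAX}<0$.*

PROOF. Let $g$ and $s$ be compatible, with positive rational entries at most $K$. Take an input $((V,E),p)$ as in Hypothesis 4.1. We may assume $p\ge1/\delta$, since smaller cliques can be found by enumeration. Let $C_i=\{i\}\times V$, and for distinct documents set

$$\ell\big((i,u),(j,v)\big)=\begin{cases}s_{ij}&\text{if }uv\in E,\\ g_{ij}&\text{otherwise.}\end{cases}$$

The triangle inequality for three distinct documents is one of the inequalities (1), so $\ell$ is a metric.

If $Q$ is a clique of size $p$, the solution $O_i=\{i\}\times Q$ satisfies $|\ell(O_i,O_j)-s_{ij}|\le K/p\le K\delta$.

Suppose instead that the graph is sparse, and let $R_i=\{i\}\times U$ and $R_j=\{j\}\times W$ be part of any solution. The set $U\cup W$ has between $p$ and $2p$ vertices. By averaging over its subsets of size $p$, it spans at most $\delta\binom{2p}2\le2\delta p^2$ edges. Hence at most $4\delta p^2$ pairs in $U\times W$ are adjacent, and at most $p$ pairs are equal. It follows that $|\ell(R_i,R_j)-g_{ij}|\le5K\delta$.

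Since $\delta$ is arbitrary, we have shown that for every constant $\zeta>0$ it is hard to distinguish the following two cases:

- some solution has value within $\zeta$ of $\langle A,s\rangle$;
- all solutions have value within $\zeta$ of $\langle A,g\rangle$.

It remains to choose $g$ and $s$. Adding a small positive constant to all their entries preserves compatibility and strict inequalities, so positivity is no restriction.

For (a), an optimal rational solution of the linear program has $\langle A,g\rangle<\alpha\langle A,s\rangle$. For small $\zeta$, an $\alpha$-approximation therefore separates the two cases. For (b), exchange the roles of the two matrices, which gives $\alpha\langle A,s\rangle<\langle A,g\rangle$.

For (c), take two rational profiles on which $\langle A,\cdot\rangle$ has opposite signs. Add a small rational $\xi>0$ to all their entries, keeping the signs. Every matrix on the segment between them satisfies the triangle inequalities with slack at least $\xi$. Choose rational $g$ and $s$ on this segment with $\langle A,g\rangle<0<\langle A,s\rangle$, differing by at most $\xi/3$ in each entry. The slack ensures that they are compatible. □

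If $-A$ is admissible, maximizing $F_A$ is the same as minimizing $F_{-A}$. Theorems 3.1 and 4.2 thus cover every fixed pattern.

## 5. NONNEGATIVE PATTERNS AND LATIN SQUARES

View a nonnegative pattern as a network on $\{1,\dots,k\}$. The edge $\{i,j\}$ with $i\ne j$ has weight $w_{ij}=2A_{ij}$, and the loop at $i$ has weight $w_{ii}=A_{ii}$. Thus $\langle A,g\rangle=\sum_{i\le j}w_{ij}g_{ij}$. The *support* consists of the edges and loops of positive weight.

A *routing* sends $w_{ij}$ units of flow between $i$ and $j$ for every $i\le j$, fractionally, along walks with at least two edges. Walks may repeat edges and use loops. A routing has *congestion* $C$ if every edge or loop carries at most $C$ times its weight, counting each traversal.

A Latin square $(a_{ij})$ gives a routing of the all-ones pattern: send the ordered pair $(i,j)$ along the walk $i,a_{ij},j$. Every ordered pair occurs once as a first step and once as a second step, so the congestion is 2. This is the accounting behind the proof in [1].

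**THEOREM 5.1.** *Let $A$ be a nonnegative pattern.*

*(a) The least congestion of a routing is $1/\rho(A)$, and $\frac13\le\rho(A)\le\frac12$.*

*(b) $\rho(A)=\frac12$ if and only if some routing of congestion 2 uses only two-edge walks.*

*(c) $\rho(A)=\frac13$ if and only if some connected component of the support has an edge but has no loop and no triangle.*

PROOF. (a) By linear programming duality for concurrent flows, the reciprocal of the least congestion is

$$\min_h\ \frac{\sum_{i\le j}w_{ij}h_{ij}}{\sum_{i\le j}w_{ij}d_h(i,j)}.$$

Here $h$ assigns nonnegative lengths to all pairs and loops, and $d_h(i,j)$ is the least length of a walk from $i$ to $j$ with at least two edges. Let $g_{ij}$ be the least length of a walk from $i$ to $j$ with at least one edge. Then $g$ is a profile, $g\le h$, and $d_h=g^*$. If $h$ is already a profile, then $g=h$. So the minimum equals (3).

The upper bound $\frac12$ was shown in Section 2.2. The lower bound follows from $g^*_{ij}\le g_{ij}+g_{jj}\le3g_{ij}$.

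(b) The total load of a routing is at least twice the total weight, with equality only if all its walks have two edges. Congestion 2 forces equality. The claim now follows from (a).

(c) Suppose that $\rho(A)=\frac13$, and let $g$ attain the minimum in (3). Then $g^*_{ij}=3g_{ij}$ on the support, which forces $g_{ii}=g_{jj}=2g_{ij}$ for every $\{i,j\}$ in the support. Hence $g$ is constant on the edges and loops of each component. On some component this constant $c$ is positive. A loop in that component would give $c=2c$, and a triangle would give $g^*_{ij}\le2c$ on its edges. Both are impossible.

Conversely, let $Z$ be a component as in (c). Set $g_{ij}=1$ on the edges of $Z$, $g_{ij}=0$ when $i,j\notin Z$, and $g_{ij}=2$ otherwise. This is a profile: a walk $i,m,j$ that meets $Z$ has length at least 2, and one that avoids $Z$ has $g_{ij}=0$. Since $Z$ has no loop and no triangle, $g^*=3$ on its edges. On the rest of the support $g=g^*=0$. So the ratio in (3) is $\frac13$. □

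**Local search falls short.** Take $k=3$, no loops, $w_{12}=2$ and $w_{13}=w_{23}=1$. The profile with

$$g_{12}=2,\quad g_{13}=g_{23}=3,\quad g_{11}=g_{22}=4,\quad g_{33}=6$$

has $g^*_{12}=6$ and $g^*_{13}=g^*_{23}=5$, so $\rho\le10/22$. For the other direction, send $6/5$ units along $1,3,2$, send $4/5$ along $1,2,1,2$, and send one unit along each of $1,2,3$ and $2,1,3$. The loads on the three edges are $22/5$, $11/5$ and $11/5$. Hence $\rho=5/11$, and Theorem 3.1 attains this ratio.

Now let $p=1$ and take the clusters $\{3,-7\}$, $\{-3,7\}$ and $\{0\}$ on the real line. The solution $(3,-3,0)$ has value 18, and either single swap leaves the value at 18. The solution $(-7,7,0)$ has value 42. So swap local search can stop at ratio $3/7<5/11$.

## 6. DIVERSE CLUSTERS WITH COHERENT REPRESENTATIVES

For $k\ge2$, define

$$\mathrm{inter}(R)=\frac1{k(k-1)}\sum_{i\ne j}\ell(R_i,R_j),\qquad\mathrm{intra}(R)=\frac1k\sum_i\ell(R_i,R_i).$$

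For rational $\lambda\ge0$, let $A_\lambda$ be the pattern of the objective $F=\mathrm{inter}-\lambda\cdot\mathrm{intra}$. It is admissible for $\lambda\le\frac12$, since $g_{ii}\le2g_{ij}$ in every profile. For $\lambda>\frac12$, the profiles with off-diagonal entries 1 and diagonal entries 0 or 2 give opposite signs, so Theorem 4.2(c) applies.

For $k\ge3$ there is a simpler algorithm than that of Section 3. It keeps a *center* $z_i\in C_i$ for each cluster, and it uses

$$\mathrm{star}(R,z)=\frac1k\sum_i\ell(z_i,R_i),\qquad\Psi(R,z)=\mathrm{inter}(R)-\lambda\cdot\mathrm{star}(R,z).$$

**Local search algorithm with centers**

```
Input: An instance with k ≥ 3, a weight 0 ≤ λ < 1/2, and 0 < ε < 1.
Output: A solution R.
Goal: Maximize F = inter − λ·intra.
Initialize: Take any solution R. Let z_i in R_i minimize ℓ(z_i, R_i).
Repeat ⌈k/ε⌉ times
    Among all ways of replacing a single pair (R_i, z_i),
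        apply one that maximizes Ψ.
Return the solution with the largest value of F seen.
```

Once $i$ and $z_i$ are fixed, $\Psi$ is linear in $R_i$. So each step takes at most $kn$ runs of the matroid greedy algorithm.

**THEOREM 6.1.** *For $0\le\lambda\le\frac12$,*

$$\rho(A_\lambda)=\frac{1-2\lambda}{2-\lambda}\quad\text{if }k\ge3,\qquad\rho(A_\lambda)=\frac{1-2\lambda}{3-2\lambda}\quad\text{if }k=2.$$

*For $k\ge3$ and $\lambda<\frac12$, the above local search is a $(1-\epsilon)\rho(A_\lambda)$-approximation.*

PROOF. Let $\rho$ denote the claimed value.

*Upper bound.* Let $g$ have off-diagonal entries 1 and diagonal entries 2. For $k\ge3$, let $s$ have off-diagonal entries 2 and diagonal entries 1. All entries lie in $[1,2]$, so $g$ and $s$ are compatible. For $k=2$, let $s$ have off-diagonal entries 3 and diagonal entries 2. This pair is also compatible, because every inequality (1) with $i\ne j$ has a diagonal term on its right side. In both cases $\langle A_\lambda,g\rangle/\langle A_\lambda,s\rangle=\rho$.

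*Lower bound.* Let $g$ and $s$ be compatible. Let $G$ and $H$ be the averages of the off-diagonal and of the diagonal entries of $g$. Define $S$ and $T$ in the same way for $s$. Averaging (1) gives

$$H\le2G,\qquad H\le2T,\qquad S\le G+T,\qquad S\le G+H.$$

If $k\ge3$, averaging over distinct $i,j,m$ also gives $S\le2G$. For $k\ge3$, the difference $(G-\lambda H)-\rho(S-\lambda T)$ equals

$$\rho(2G-S)+\tfrac{\rho\lambda}2(2T-H)+\lambda\big(1-\tfrac\rho2\big)(2G-H).$$

For $k=2$, it equals

$$\rho\lambda(G+T-S)+\rho(1-\lambda)(G+H-S)+\big(\lambda+\rho(1-\lambda)\big)(2G-H).$$

Both expressions are nonnegative, so $\rho(A_\lambda)=\rho$.

*Local search.* Let $k\ge3$ and $\lambda<\frac12$. Put $\Phi=2\,\mathrm{inter}-\lambda\cdot\mathrm{star}$, and note that $\Phi\ge\Psi$. The triangle inequality gives $\mathrm{intra}\le2\,\mathrm{star}$ and $\mathrm{intra}\le2\,\mathrm{inter}$. Since $1-2\rho=\lambda(2-\rho)$, every state $(R,z)$ satisfies

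$$F-\rho\Phi=(1-2\rho)\,\mathrm{inter}-\lambda\cdot\mathrm{intra}+\rho\lambda\cdot\mathrm{star}\ \ge\ \lambda\big(1-\tfrac\rho2\big)(2\,\mathrm{inter}-\mathrm{intra})\ \ge\ 0.\tag{6}$$

Let $O$ be an optimal solution, and choose $z_i^*\in O_i$ with $\ell(z_i^*,O_i)\le\ell(O_i,O_i)$. Consider the $k$ moves that replace $(R_i,z_i)$ by $(O_i,z_i^*)$. The changes they make to $\Psi$ add up to at least

$$\frac2{k(k-1)}\sum_{i\ne m}\ell(O_i,R_m)-\lambda\cdot\mathrm{intra}(O)-\Phi(R,z).$$

Averaging $\ell(O_i,O_j)\le\ell(O_i,R_m)+\ell(R_m,O_j)$ over distinct $i,j,m$ shows that the first term is at least $\mathrm{inter}(O)$. So the best move increases $\Psi$ by at least $(\mathrm{MAX}-\Phi)/k$.

Suppose that every state visited has $F<(1-\epsilon)\rho\cdot\mathrm{MAX}$. By (6), every state then has $\Psi\le\Phi<(1-\epsilon)\mathrm{MAX}$, so each step gains at least $\epsilon\cdot\mathrm{MAX}/k$. Initially $\mathrm{star}\le\mathrm{intra}$, and hence $\Psi\ge F\ge0$. After $\lceil k/\epsilon\rceil$ steps we therefore have $\Psi\ge\mathrm{MAX}$, a contradiction. □

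## 7. CONCLUSION

For every fixed way of weighting pairs of clusters, and under Hypothesis 4.1, the approximability of clustered diversity in general metrics is determined by one linear program. Its primal solutions give hard instances, and its dual solutions give algorithms. The Latin square of [1] corresponds to an optimal dual solution for equal weights.

Two questions remain open. First, we do not know whether the ratio $\rho(A)$ for maximization can be reached in time polynomial in $k$ for all admissible patterns with negative entries. Second, our lower bounds use general metrics, and we have not determined the thresholds for the Jaccard distance used in the experiments of [1].

## 8. REFERENCES

[1] Z. Abbassi, V. S. Mirrokni, and M. Thakur. Diversity maximization under matroid constraints. In *KDD*, 2013.

[2] A. Abboud, V. Cohen-Addad, E. Lee, and P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. In *ICALP*, 2022.

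[3] N. Alon, S. Arora, R. Manokaran, D. Moshkovitz, and O. Weinstein. Inapproximability of densest κ-subgraph from average case hardness. Manuscript, 2011.

[4] A. Borodin, A. Jain, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions, and dynamic updates. *ACM Trans. Algorithms*, 2017.

[5] A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. In *SODA*, 2017.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[7] J. Chuzhoy and J. Naor. The hardness of metric labeling. In *FOCS*, 2004.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] R. Hassin, S. Rubinstein, and A. Tamir. Approximation algorithms for maximum dispersion. *Oper. Res. Lett.*, 1997.

[10] S. O. Krumke, M. V. Marathe, H. Noltemeier, V. Radhakrishnan, S. S. Ravi, and D. J. Rosenkrantz. Compact location problems. *Theor. Comput. Sci.*, 1997.

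[11] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

[12] V. Nagarajan and M. Sviridenko. On the maximum quadratic assignment problem. *Math. Oper. Res.*, 2009.

[13] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 2008.

[14] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In *NeurIPS*, 2024.

[15] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 2015.

[16] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[17] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

[18] G. Zhang and A. Gionis. Maximizing diversity over clustered data. In *SDM*, 2020.

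## APPENDIX

## A. THE CUTTING-PLANE LEMMA

PROOF OF LEMMA 3.3. Write $L_x$ for $L_{x,z}$. The polytope $pP$ is the base polytope of the direct sum of the matroids $\mathcal M_i$. Its affine hull can be computed, and its separation problem solved, in polynomial time [8, 16].

Let $d$ be its dimension. If $d=0$, output its only point. Otherwise, choose $d$ coordinates that parametrize the affine hull. In these coordinates, $pP$ is a full-dimensional polytope with $0/1$ vertices, so its volume is at least $1/d!$. We identify $P$ with this polytope from now on.

Compute a number $W\ge1$ of polynomial bit length with $|L_x(y)-L_x(y')|\le W$ for all $x,y,y'\in P$, and put $\theta=\min(1,\eta/W)$.

We use the central-cut ellipsoid method [8, Theorem 3.2.1]. Given $\nu>0$, it queries rational centers, with the number and size of the queries polynomial in $d$ and $\log(1/\nu)$. It ends with an ellipsoid of volume at most $\nu$ that contains every convex subset of $[0,1]^d$ retained by all the cuts. Take $\nu=\theta^d/(2\,d!)$, and answer each center $x$ as follows.

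- If $x\notin P$, cut with a hyperplane that separates $x$ from $P$.
- If $x\in P$, add $x$ to $X$ and keep the half-space $L_x(y)\ge L_x(x)$. If $L_x$ is constant on $P$, stop instead, since this $x$ works for every $o$.

Suppose that some $o\in P$ has $L_x(o)-L_x(x)>\eta$ for all $x\in X$. Every point $y=(1-\theta)o+\theta y'$ with $y'\in P$ then lies in $P$ and satisfies

$$L_x(y)-L_x(x)>\eta-\theta W\ge0\qquad\text{for all }x\in X.$$

So all the cuts retain the convex set $(1-\theta)o+\theta P$. Its volume is at least $\theta^d/d!>\nu$, a contradiction. □
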